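# A Short Proof of the Dong–Zheng Theorem on Optimal Investment with S-shaped Utility and Trading and Value at Risk Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dong and Zheng (2020) establish the existence and uniqueness of a Lagrange multiplier for a pension fund with S-shaped utility, a convex cone trading constraint and a Value-at-Risk (VaR) constraint. We give a short, self-contained proof under the same hypotheses, which include constant market coefficients, a nondegenerate minimal pricing kernel, and capital strictly above the cost of meeting the VaR constraint. The multiplier is a quantile of the utility lost by imposing the protection level as a floor, and the problem reduces to one monotone scalar equation. The proof needs no concave envelope, no dual control problem and no case distinction on the protection level. When the permitted shortfall probability is zero, we show that no finite multiplier exists and that the theorem holds with multiplier $+\infty$.

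**MSC:** 91G10, 90C46

**Keywords:** S-shaped utility, trading constraint, value-at-risk constraint, Lagrange multiplier, defined contribution pension plan

## 1 Introduction

An investor with the S-shaped utility of Kahneman and Tversky (1979) is willing to gamble below a reference point. A VaR constraint limits such gambling by requiring terminal wealth to reach a level $L$ with probability at least $1-\varepsilon$. For concave utility, Basak and Shapiro (2001) solve the VaR-constrained problem by maximizing a Lagrangian state by state. Dong and Zheng (2020) treat S-shaped utility for a defined contribution (DC) pension fund whose portfolio must lie in a closed convex cone. Their main result, Theorem 4.1, says that exactly one multiplier makes the solution of the Lagrangian problem satisfy feasibility and complementary slackness, and that this solution is optimal for the constrained problem.

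Their proof computes the concave envelope of the Lagrangian utility in six cases. It then invokes the concavification theorem of Reichlin (2013) and the dual control theorem of Bian et al. (2011), and determines the multiplier in nine cases. Zhu et al. (2025) follow the same route under partial information. Related nonconcave problems are solved by pointwise Lagrangian methods in Nguyen and Stadje (2020) and Chen et al. (2024), and by concavification and quantiles in Li et al. (2026). These solutions are also organized around tangent points and parameter regimes. Liang et al. (2021) develop a general theory of pointwise maximizers for upper semicontinuous utilities and apply it to a VaR-type constraint.

In this paper we prove the theorem without computing any envelope or tangent point. Consider the gap

$$D(y)=\max_{x\ge 0}\{U(x)-xy\}-\max_{x\ge L}\{U(x)-xy\},$$

which is the loss from respecting the floor $L$ when wealth has price $y$. An investor who is fined $\lambda$ for a shortfall respects the floor when $D(y)\le\lambda$ and ignores it otherwise. The gap is monotone whatever the shape of $U$. Feasibility and complementary slackness therefore say exactly that $\lambda=D(yH^*)$, where $y$ is the budget multiplier and $H^*$ is the $(1-\varepsilon)$-quantile of the pricing kernel. What remains is a strictly monotone equation in $y$, which gives existence and uniqueness together.

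Several ingredients come from earlier work. For concave utility, $D(yH^*)$ is the multiplier of Basak and Shapiro (2001), and Bäuerle and Chen (2022) use the monotonicity of $D$, which they obtain by differentiation. Conjugates restricted by wealth bounds appear in Escobar-Anel et al. (2022). Reading a VaR constraint as a floor on the cheapest states is standard in the quantile approach, see Mi and Xu (2023), and the preprint arXiv:2512.00299 treats S-shaped utility under a first-order stochastic dominance constraint. The minimal pricing kernel and its use under cone constraints come from Cvitanić and Karatzas (1992), Xu and Shreve (1992) and He and Zhou (2011). Our monotonicity arguments are the usual ones of comparative statics, see Topkis (1978).

The contribution of this paper is to show that the gap $D$ replaces the whole case analysis for the nonconcave problem, including the uniqueness of the multiplier. Every intermediate result is proved here from textbook analysis and stochastic calculus, as is the admissibility of the optimal portfolio. The original statement needs one clarification: it includes $\varepsilon=0$, where the multiplier must be read as $+\infty$ (Remark 4.2).

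Section 2 states the model. Section 3 solves the problem for a fixed multiplier, and Section 4 proves the theorem. Section 5 concludes. The appendix proves two standard lemmas.

## 2 The investment problem

We use the model of Dong and Zheng (2020). Let $W$ be an $n$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\mathcal F_t)$. The interest rate $r$, the drift vector $\mu$ and the nonsingular volatility matrix $\sigma$ are constant, and $\xi=\sigma^{-1}(\mu-r\mathbf 1)$. The fund starts with $x_0\ge0$ and receives contributions at a deterministic integrable rate $c(t)\ge0$. If $\pi(t)$ is the vector of amounts held in the risky assets, then wealth satisfies

$$dX^\pi(t)=\big(rX^\pi(t)+\pi^\top(t)\sigma\xi+c(t)\big)dt+\pi^\top(t)\sigma\,dW(t),\qquad X^\pi(0)=x_0. \tag{2.1}$$

The total capital of the fund is $\tilde x_0=x_0+\int_0^Te^{-rt}c(t)\,dt$.

**Definition 2.1.** *Fix a closed convex cone $K\subset\mathbb R^n$. The set $\mathcal A$ of admissible strategies consists of the progressively measurable $K$-valued processes $\pi$ with $E\int_0^T\|\pi(t)\|^2dt<\infty$.*

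For $\pi\in\mathcal A$, the linear equation (2.1) has a unique strong solution, and $X^\pi(T)\in L^2$.

The utility with reference point $\theta\ge0$ is

$$U(x)=\begin{cases}-\infty,&x<0,\\-U_2(\theta-x),&0\le x<\theta,\\U_1(x-\theta),&x\ge\theta.\end{cases} \tag{2.2}$$

Here $U_1,U_2$ are continuous, strictly increasing and strictly concave on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, with

$$U_i(0)=0,\quad U_i'(0+)=\infty,\quad U_1(\infty)=\infty,\quad U_1'(\infty)=0,\quad \limsup_{x\to\infty}\frac{xU_1'(x)}{U_1(x)}<1. \tag{2.3}$$

We write $I_1$ for the inverse of $U_1'$. Since $U$ lies below an affine function, all expected utilities below are well defined in $[-\infty,\infty)$.

Given $L>0$ and $0\le\varepsilon\le1$, the constrained problem is

$$\max_{\pi\in\mathcal A}E[U(X^\pi(T))]\quad\text{subject to}\quad P(X^\pi(T)\ge L)\ge1-\varepsilon. \tag{2.4}$$

For $\lambda\in[0,\infty]$, with the convention $\infty\cdot0=0$, the unconstrained problem is

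$$\max_{\pi\in\mathcal A}E[U_\lambda(X^\pi(T))],\qquad U_\lambda(x)=U(x)-\lambda1_{\{x<L\}}. \tag{2.5}$$

Dong and Zheng use $U(x)+\lambda1_{\{x\ge L\}}$. For finite $\lambda$ this equals $U_\lambda(x)+\lambda$, so the optimizers are the same. We admit $\lambda=\infty$ as a multiplier only when $\varepsilon=0$. Thus the set of multipliers is $\Lambda=[0,\infty)$ if $\varepsilon>0$, and $\Lambda=[0,\infty]$ if $\varepsilon=0$.

By a *solution* of either problem we mean an optimal terminal wealth, and uniqueness is understood up to null sets. The feasibility and complementary slackness condition for a pair $(X,\lambda)$ is

$$P(X\ge L)\ge1-\varepsilon,\qquad\lambda\big(P(X\ge L)-1+\varepsilon\big)=0. \tag{2.6}$$

The following is the usual sufficiency argument, as in Dong and Zheng (2020, Lemma 2.3).

**Lemma 2.2.** *Let $\lambda\in\Lambda$. Suppose that (2.5) has a finite value and a unique solution $X^*$, and that $(X^*,\lambda)$ satisfies (2.6). Then $X^*$ is the unique solution of (2.4).*

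*Proof.* By (2.6), $X^*$ is feasible. For any feasible terminal wealth $X$,

$$E[U(X)]=E[U_\lambda(X)]+\lambda P(X<L)\le E[U_\lambda(X^*)]+\lambda\varepsilon=E[U(X^*)].$$

If $\lambda=\infty$, then $\varepsilon=0$ and both products vanish. Equality forces $X$ to solve (2.5), so $X=X^*$. □

## 3 Solving unconstrained problem (2.5)

Put $a_\lambda=0$ for $\lambda<\infty$ and $a_\infty=L$. For $y>0$, the function $x\mapsto U_\lambda(x)-xy$ is upper semicontinuous, is finite exactly on $[a_\lambda,\infty)$, and tends to $-\infty$ as $x\to\infty$. Hence

$$V_\lambda(y)=\max_x\{U_\lambda(x)-xy\} \tag{3.1}$$

is attained, and there is a largest maximizer, which we call $J_\lambda(y)$. The function $V_\lambda$ is finite and convex on $(0,\infty)$, so it is continuous there.

**Lemma 3.1.** *There are constants $\delta,M,q>0$ such that the following hold for every $\lambda\in[0,\infty]$.*

*(i) $J_\lambda$ is nonincreasing. For all but countably many $y$, it is continuous at $y$ and $J_\lambda(y)$ is the only maximizer in (3.1).*

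*(ii) $J_\lambda(y)=\theta+I_1(y)>L$ for $y<\delta$.*

*(iii) $J_\lambda(y)\le M(1+y^{-q})$ for all $y>0$, and $J_\lambda(y)\to a_\lambda$ as $y\to\infty$.*

*Proof.* See the appendix. □

Define the gap

$$D(y)=V_0(y)-V_\infty(y)\ge0\quad(0<y<\infty),\qquad D(0)=0,\qquad D(\infty)=\infty. \tag{3.2}$$

The next result is the key step. It shows that $\lambda$ only determines the price at which the investor switches from $J_\infty$ to $J_0$.

**Proposition 3.2.** *There is $b_0\in(0,\infty)$ such that $D$ vanishes on $[0,b_0]$ and is an increasing bijection from $[b_0,\infty]$ onto $[0,\infty]$. For $\lambda\in[0,\infty]$, define $b_\lambda\in[b_0,\infty]$ by $D(b_\lambda)=\lambda$. Then, for $0<y<\infty$,*

$$J_\lambda(y)=J_\infty(y)\ge L\ \text{ if }y\le b_\lambda,\qquad J_\lambda(y)=J_0(y)<L\ \text{ if }y>b_\lambda. \tag{3.3}$$

*Proof.* In (3.1), the best value over $x\ge L$ is $V_\infty(y)$, and each $x<L$ gives at most $V_0(y)-\lambda$. If $D(y)\le\lambda$, the largest maximizer is therefore $J_\infty(y)$.

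If $D(y)>\lambda$, no $x\ge L$ attains $V_0(y)$. Hence $J_0(y)<L$, and this point gives the value $V_0(y)-\lambda>V_\infty(y)$ in (3.1). All maximizers then lie below $L$, where $U_\lambda$ and $U$ differ by a constant. Thus $J_\lambda(y)=J_0(y)<L$.

It remains to prove the first assertion, since it makes $D(y)\le\lambda$ equivalent to $y\le b_\lambda$. For $0<y<y'<\infty$, testing $V_0(y')$ at $J_0(y)$ and $V_\infty(y)$ at $J_\infty(y')\ge L$ gives

$$V_0(y')\ge V_0(y)-(y'-y)J_0(y),\qquad V_\infty(y)\ge V_\infty(y')+(y'-y)L.$$

Adding these, we obtain

$$D(y')-D(y)\ge(y'-y)\big(L-J_0(y)\big). \tag{3.4}$$

If $D(y)>0$, then $J_0(y)<L$, so $D(y')>D(y)$. By Lemma 3.1(iii), some $y$ has $J_0(y)<L$, so (3.4) also gives $D(y')\to\infty$ as $y'\to\infty$. Finally, $D$ is continuous, and it vanishes on $[0,\delta)$ by Lemma 3.1(ii). The assertion follows, with $b_0$ the largest zero of $D$. □

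We now turn to the market. Let $\tilde K=\{\nu:\nu^\top v\ge0\text{ for all }v\in K\}$, and let $\hat\nu$ be the unique minimizer of $\|\xi+\sigma^{-1}\nu\|^2$ over $\tilde K$. Put $\hat\xi=\xi+\sigma^{-1}\hat\nu$. The minimal pricing kernel is

$$H=\exp\Big(-\big(r+\tfrac12\|\hat\xi\|^2\big)T-\hat\xi^\top W(T)\Big). \tag{3.5}$$

From now on we assume $\hat\xi\ne0$. Then $H$ is lognormal, so it has a positive density on $(0,\infty)$ and finite moments of every real order.

**Lemma 3.3.** *(i) Every $\pi\in\mathcal A$ satisfies $E[HX^\pi(T)]\le\tilde x_0$.*

*(ii) Let $f:(0,\infty)\to[0,\infty)$ be nonincreasing, with $f(h)=O(h^{-q})$ as $h\to0$ for some $q>0$. If $E[Hf(H)]=\tilde x_0$, then $f(H)=X^\pi(T)$ for some $\pi\in\mathcal A$.*

*Proof.* See the appendix. □

The next lemma solves the budget equation. We allow a random index so that it also applies in Section 4.

**Lemma 3.4.** *Let $\ell$ be a random variable with finitely many values in $[0,\infty]$. If $\tilde x_0>E[Ha_\ell]$, then the equation $E[HJ_\ell(yH)]=\tilde x_0$ has exactly one root $y\in(0,\infty)$.*

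*Proof.* We use Lemma 3.1. For fixed $y$, the variable $yH$ almost surely avoids the discontinuities of the finitely many functions $J_\lambda$ involved. By (iii) and dominated convergence, the left side is finite and continuous in $y$, and tends to $E[Ha_\ell]$ as $y\to\infty$. By (ii) and monotone convergence, it tends to $\infty$ as $y\to0$. It is strictly decreasing: for $y<y'$ we have $J_\ell(yH)\ge J_\ell(y'H)$, with strict inequality on the event $\{y'H<\delta\}$, which has positive probability. □

**Proposition 3.5.** *Let $\lambda\in[0,\infty]$ and $\tilde x_0>a_\lambda E[H]$. Let $y(\lambda)$ be the root of $E[HJ_\lambda(yH)]=\tilde x_0$. Then (2.5) has a finite value, and its unique solution is $X^\lambda=J_\lambda(y(\lambda)H)$.*

*Proof.* The root $y=y(\lambda)$ exists and is unique by Lemma 3.4. By Lemmas 3.1 and 3.3(ii), $X^\lambda$ is the terminal wealth of an admissible strategy. Its expected utility is finite because $U_\lambda(X^\lambda)\ge U_\lambda(a_\lambda)>-\infty$. For any admissible terminal wealth $X$,

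$$U_\lambda(X)\le U_\lambda(X^\lambda)+yH(X-X^\lambda).$$

By Lemma 3.1(i), this inequality is almost surely strict on $\{X\ne X^\lambda\}$. By Lemma 3.3(i), the last term has nonpositive expectation. Taking expectations proves optimality and uniqueness. □

## 4 Solving constrained problem (2.4)

Let $H^*\in[0,\infty]$ be the unique solution of $P(H>H^*)=\varepsilon$. For $y>0$, define

$$Z(y)=J_\infty(yH)1_{\{H\le H^*\}}+J_0(yH)1_{\{H>H^*\}}. \tag{4.1}$$

The following is Theorem 4.1 of Dong and Zheng (2020), together with formulas for the multiplier and the solution.

**Theorem 4.1.** *In the model of Section 2, assume that $\hat\xi\ne0$, $0\le\varepsilon\le1$ and*

$$\tilde x_0>E\big[LH1_{\{H<H^*\}}\big]. \tag{4.2}$$

*Then (2.5) has a unique solution $X^\lambda$ for each $\lambda\in\Lambda$, and there is exactly one $\lambda^*\in\Lambda$ such that $(X^{\lambda^*},\lambda^*)$ satisfies (2.6). The wealth $X^{\lambda^*}$ is the unique solution of (2.4). Moreover,*

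$$\lambda^*=D(y_0H^*),\qquad X^{\lambda^*}=Z(y_0),$$

*where $y_0$ is the unique root of $E[HZ(y)]=\tilde x_0$. The multiplier $\lambda^*$ is finite if and only if $\varepsilon>0$.*

*Proof.* By (4.2), we have $\tilde x_0>0$, and $\tilde x_0>LE[H]$ if $\varepsilon=0$. So Proposition 3.5 applies to every $\lambda\in\Lambda$. The root $y_0$ exists and is unique by (4.2) and Lemma 3.4, applied with $\ell=\infty$ on $\{H\le H^*\}$ and $\ell=0$ elsewhere.

Fix $y>0$ and $\lambda\in\Lambda$. By (3.3) and the definition of $H^*$,

$$P(J_\lambda(yH)\ge L)=P(yH\le b_\lambda),\qquad1-\varepsilon=P(yH\le yH^*).$$

The distribution function of $yH$ is strictly increasing on $[0,\infty]$. Condition (2.6) for the pair $(J_\lambda(yH),\lambda)$ therefore says that $yH^*\le b_\lambda$, with equality if $\lambda>0$. By Proposition 3.2, this means

$$(J_\lambda(yH),\lambda)\text{ satisfies (2.6)}\iff\lambda=D(yH^*). \tag{4.3}$$

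We also have

$$\lambda=D(yH^*)\ \Longrightarrow\ J_\lambda(yH)=Z(y). \tag{4.4}$$

Indeed, on $\{H\le H^*\}$ we have $yH\le b_\lambda$, so $J_\lambda(yH)=J_\infty(yH)$. On $\{H>H^*\}$, either $\lambda=0$ or $yH>b_\lambda$, so $J_\lambda(yH)=J_0(yH)$.

*Existence.* Put $\lambda^*=D(y_0H^*)$. It is finite exactly when $H^*<\infty$, that is, when $\varepsilon>0$. Hence $\lambda^*\in\Lambda$. By (4.4), $J_{\lambda^*}(y_0H)=Z(y_0)$, which has cost $\tilde x_0$. Thus $y(\lambda^*)=y_0$ and $X^{\lambda^*}=Z(y_0)$. Condition (2.6) holds by (4.3), and Lemma 2.2 shows that $X^{\lambda^*}$ is the unique solution of (2.4).

*Uniqueness.* Suppose that $\lambda\in\Lambda$ and $(X^\lambda,\lambda)$ satisfies (2.6). Then $\lambda=D(y(\lambda)H^*)$ by (4.3), and $X^\lambda=Z(y(\lambda))$ by (4.4). Since $E[HX^\lambda]=\tilde x_0$, we get $y(\lambda)=y_0$, and so $\lambda=\lambda^*$. □

**Remark 4.2.** For $0<\varepsilon\le1$, the multipliers range over $[0,\infty)$, exactly as in Dong and Zheng (2020). Their statement also includes $\varepsilon=0$, where it cannot hold with a real multiplier. Indeed, every finite $\lambda$ gives $P(X^\lambda<L)=P(y(\lambda)H>b_\lambda)>0$. Their own formula for the multiplier also returns $+\infty$ when $H^*=\infty$, and Theorem 4.1 proves the statement with this reading. The optimal wealth in this case is $J_\infty(y_0H)$.

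**Remark 4.3.** The proof does not use the convexity of $U$ on $[0,\theta]$. That property serves only to make (4.1) explicit. Let $a\in\{0,L\}$. A maximizer of $U(x)-xy$ over $[a,\infty)$ that exceeds $a$ is a local maximizer. It cannot lie in $(0,\theta)$, by strict convexity, or at $\theta$, since $U_1'(0+)=\infty$. So it equals $\theta+I_1(y)$. Put

$$s_a=\sup_{x>a}\frac{U(x)-U(a)}{x-a}\in(0,\infty].$$

The point $a$ is the only maximizer when $y>s_a$, and is not a maximizer when $y<s_a$. Hence, almost surely,

$$X^{\lambda^*}=\big(\theta+I_1(y_0H)\big)\Big(1_{\{H\le H^*,\ y_0H<s_L\}}+1_{\{H>H^*,\ y_0H<s_0\}}\Big)+L\,1_{\{H\le H^*,\ y_0H\ge s_L\}}.$$

The possible orderings of $s_0$, $s_L$ and $y_0H^*$ give the two-, three- and four-region payoffs in equations (4.4) and (4.6)–(4.9) of Dong and Zheng (2020).

## 5 Conclusions

The theorem of Dong and Zheng follows from comparing two pointwise problems, one with the floor $L$ and one without it. Their difference $D$ is monotone, so under the hypotheses of Theorem 4.1 the VaR multiplier is the quantile $D(y_0H^*)$. To compute the solution, one finds $H^*$, solves the monotone equation $E[HZ(y)]=\tilde x_0$, and evaluates $Z(y_0)$ and $D(y_0H^*)$. The same steps apply to every protection level, whether or not the constraint binds.

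## A Appendix

**Proof of Lemma 3.1.** (i) Let $x$ and $x'$ be maximizers at prices $y<y'$. Adding the two optimality inequalities gives $(y'-y)(x-x')\ge0$. Thus $J_\lambda$ is nonincreasing, and every maximizer at $y$ lies in $[J_\lambda(y+),J_\lambda(y)]$. A monotone function has at most countably many discontinuities, which proves (i).

(ii) Let $m=\max\{L,\theta\}$ and $\delta=(U(m+1)-U(m))/(m+1)>0$. For $y<\delta$ and $0\le x\le m$,

$$U_\lambda(x)-xy\le U(m)<U_\lambda(m+1)-(m+1)y.$$

So $J_\lambda(y)>m$. On $(m,\infty)$ we have $U_\lambda(x)=U_1(x-\theta)$, and the first-order condition gives (ii).

(iii) The bound is the standard consequence of asymptotic elasticity, see Kramkov and Schachermayer (1999). By (2.3), there is $\gamma\in(0,1)$ with $xU_1'(x)\le\gamma U_1(x)$ for large $x$. Then $x^{-\gamma}U_1(x)$ is eventually nonincreasing, so $U_1'(x)=O(x^{\gamma-1})$ as $x\to\infty$. Hence $I_1(y)=O(y^{-q})$ as $y\to0$, with $q=1/(1-\gamma)$. Together with (i) and (ii), this gives the bound.

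For $y\ge1$, comparing $J_\lambda(y)$ with $a_\lambda$ in (3.1) gives

$$0\le y\big(J_\lambda(y)-a_\lambda\big)\le U_\lambda(J_\lambda(y))-U_\lambda(a_\lambda)\le U_\lambda(J_\lambda(1))-U_\lambda(a_\lambda)<\infty.$$

Dividing by $y$ proves the limit. □

**Proof of Lemma 3.3.** Define $Q$ by $dQ/dP=e^{rT}H$. This density and its reciprocal have all moments under both measures. By Girsanov's theorem, $\hat W(t)=W(t)+\hat\xi t$ is a $Q$-Brownian motion, and (2.1) gives

$$e^{-rT}X^\pi(T)=\tilde x_0+\int_0^Te^{-rt}\pi^\top(t)\sigma\,d\hat W(t)-\int_0^Te^{-rt}\pi^\top(t)\hat\nu\,dt. \tag{A.1}$$

(i) For $\pi\in\mathcal A$, the Cauchy–Schwarz inequality gives $E^Q[(\int_0^T\|\pi\|^2dt)^{1/2}]<\infty$. By the Burkholder–Davis–Gundy inequality, the stochastic integral in (A.1) is a $Q$-martingale and has mean zero. Since $\pi^\top\hat\nu\ge0$, we obtain $E[HX^\pi(T)]=E^Q[e^{-rT}X^\pi(T)]\le\tilde x_0$.

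(ii) Put $p=(\sigma^\top)^{-1}\hat\xi$. The first-order condition for $\hat\nu$ is $p^\top(\nu-\hat\nu)\ge0$ for all $\nu\in\tilde K$. Taking $\nu=0$ and $\nu=2\hat\nu$ gives $p^\top\hat\nu=0$. Hence $p^\top\nu\ge0$ on $\tilde K$, and $p\in K$ by the bipolar theorem for closed convex cones.

The process $B=\hat\xi^\top\hat W/\|\hat\xi\|$ is a scalar $Q$-Brownian motion, and

$$H=\exp\Big(-\big(r-\tfrac12\|\hat\xi\|^2\big)T-\|\hat\xi\|B(T)\Big).$$

So $e^{-rT}f(H)=g(B(T))$, where $g\ge0$ is nondecreasing and grows at most exponentially. For $t<T$, the Gaussian convolution $u(t,z)=E^Q[g(z+B(T)-B(t))]$ is smooth, is nondecreasing in $z$, and satisfies $u_t+\frac12u_{zz}=0$. Also $u(0,0)=\tilde x_0$. With $\phi(t)=u_z(t,B(t))\ge0$, Itô's formula gives

$$E^Q[g(B(T))\mid\mathcal F_t]=u(t,B(t))=\tilde x_0+\int_0^t\phi\,dB,\qquad t<T. \tag{A.2}$$

This martingale is bounded in $L^4(Q)$. The inequalities of Doob and Burkholder–Davis–Gundy give $\int_0^T\phi^2dt\in L^2(Q)$, and Cauchy–Schwarz then gives $E\int_0^T\phi^2dt<\infty$. Letting $t\uparrow T$ in (A.2), martingale convergence yields $g(B(T))=\tilde x_0+\int_0^T\phi\,dB$.

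Set $\pi(t)=e^{rt}\phi(t)\,p/\|\hat\xi\|$ for $t<T$, and $\pi(T)=0$. This process is square integrable and is a nonnegative multiple of $p\in K$, so $\pi\in\mathcal A$. It satisfies $\pi^\top\hat\nu=0$ and $e^{-rt}\pi^\top\sigma\,d\hat W=\phi\,dB$. By (A.1), $X^\pi(T)=f(H)$. □
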